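# Efficient Sorting on AI-Generated Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on a feature extracted by a language model requires human labels, and the standard advice is to place them where the model is least reliable. That advice takes the moment condition as given, although a regression model supplies one for every instrument. We ask what precision is attainable when the estimator and the labeling design are chosen together. For generators with small errors, which may depend on the outcome, we derive the exact local minimax risk over all estimators and all adaptive designs. It is the value of a total variation problem. For a scalar feature with a weak effect, we solve this problem in closed form and obtain three conclusions: (i) labels belong where the generator is *most* reliable relative to the Stein kernel of the feature; (ii) as labels become scarce, a smoothed two-group sort approaches the bound, with humans reading only near its breakpoint; and (iii) debiased least squares, even with optimal weights and labels, is efficient only in a knife-edge case and can lose an unbounded factor. For vector features, the scarce-label bound is an isoperimetric constant.

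**Keywords:** Generated Features, Labeling Design, Efficiency Bound, Optimal Instruments, Total Variation, Portfolio Sorts

## 1 Introduction

Researchers now routinely regress outcomes on scores that a large language model assigns to text. The errors in these scores can be correlated with the outcome, for example through look-ahead bias. Duan and Pelger (2026) restore validity with AI-Powered Inference (AI-PI), which corrects the moment condition on a human-labeled calibration set. For a given moment, their optimal design labels the units whose generated moments are least reliable.

The researcher also chooses the moment. If $\mathbb E[Y\mid T]=\alpha+\beta^\top T$, every function $h(T)$ is a valid instrument. With complete and homoskedastic data, the best choice is linear and gives least squares. With a generated covariate, the instrument also determines which errors matter: where $h$ is flat, a small mistake in $T$ leaves it unchanged. The researcher can therefore either pay a human to correct an error or choose a moment that ignores it. Once both options are available, where should humans read?

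We make three contributions. First, we find the efficiency bound over all estimators and adaptive designs. With $N$ units, $n$ labels, and generator errors of order $\delta$, the smallest attainable risk is

$$\inf_h\Big\{\frac1N\,\mathbb E[\varepsilon^2h(T)^2]+\frac{\delta^2}{n}\,J(h)^2\Big\}.$$

Here $\varepsilon$ is the regression error, $h$ ranges over normalized instruments, and $J$ is a weighted total variation. An AI-PI estimator with a data-driven instrument attains the bound.

Second, we solve the problem for a scalar feature whose slope is local to zero, which is the relevant case for return prediction. The optimal instrument is monotone and is flat outside an explicit set. On that set, the generator's error is small relative to the Stein kernel of the feature. A design that reserves a fixed share of its labels for units away from this set is strictly inefficient. For a Gaussian feature, scarce labels should go where the generator is most accurate.

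Third, we show that the scarce-label limit is an isoperimetric problem in any dimension. One splits the units into two groups whose boundary is cheap to verify. This gives an efficiency rationale for portfolio sorts.

Section 2 gives an example, and Section 3 sets up the model. Section 4 establishes the bound, and Section 5 solves the scalar problem. Sections 6 and 7 contain extensions and guidance, and Section 8 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

The closest work is Duan and Pelger (2026). Their Remark 4 leaves the efficiency bound open. Their Section 6.2 optimizes the design for a fixed GMM weighting matrix and proposes iteration when that matrix is optimized too. We characterize the joint optimum over all moments of a linear regression. Optimal labeling for a fixed estimating equation is also studied by Chen and Lumley (2022), Zrnic and Candès (2024), Kluger and Bates (2026), and Ma and Candès (2026). Tao, Zeng, and Lin (2020) treat likelihood estimators, and Gupta, Lipton, and Childers (2024) choose among finitely many data sources in GMM.

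Optimal instruments are studied by Chamberlain (1987). For *given* labeling probabilities, Robins, Rotnitzky, and Zhao (1994) characterize the efficient instrument with missing regressors by an integral equation, and Chen, Hong, and Tarozzi (2008) give bounds for GMM. It is thus known that missing data change the best instrument. What is new here is the joint optimum, its closed form, and the resulting location of the labels. Armstrong (2026) derives bounds over adaptive designs, and we borrow his idea of a submodel that equalizes information across the sampled units.

Small-error asymptotics appear in Chesher (1991) and Battaglia, Christensen, Hansen, and Sacher (2025). The two-group estimator is due to Wald (1940). Neyman and Scott (1951) showed that it fails when errors move units between groups, which is the failure that our labels repair.

Our criterion resembles those of Elfving (1952), Rudin, Osher, and Fatemi (1992), and Armstrong and Kolesár (2021). We solve it with classical tools: ironing and taut strings (Myerson, 1981; Mammen and van de Geer, 1997), mollification (Friedrichs, 1944), and the coarea argument (Cheeger, 1970).

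## 2 Illustrative Example

Let sentiment take the values $-1,0,1$, and let the slope be zero. Suppose that the outcome and the generated outputs, together denoted by $W$, leave at most two adjacent grades possible. Let $c_-$ and $c_+$ be the contributions to $\mathbb E[|\varepsilon|\operatorname{sd}(T\mid W)]$ from units in doubt at the lower and the upper boundary.

An instrument is described by its two steps $x_-$ and $x_+$. Put $\Lambda_-=\operatorname{Cov}(1\{T\ge0\},T)$ and $\Lambda_+=\operatorname{Cov}(1\{T=1\},T)$. When labels are scarce, the best correction and labeling policy for this instrument give the slope the variance

$$\frac1n\left(\frac{c_-|x_-|+c_+|x_+|}{\Lambda_-x_-+\Lambda_+x_+}\right)^2 .$$

Least squares sets $x_-=x_+$. The minimum instead sets one step to zero.

Suppose that $\Lambda_-=\Lambda_+$ and $c_+=3c_-$. The optimal least squares design spends three quarters of its labels on the difficult upper boundary. Comparing negative units with all others needs no labels there, and it has one quarter of the variance.

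## 3 Main Model and Framework

### 3.1 Problem Setup

Units are i.i.d. copies of $(T,A,\xi)$. The true feature is $T\in\mathbb R^d$. The vector $A$ contains the outcome $Y$ and any side information. For every unit we observe

$$W=(\tilde T,A),\qquad \tilde T=T+\delta\xi ,$$

where $\delta$ is a known normalization. The text is accessed only through $W$ and through human labels.

If several model–prompt pairs report $T+\delta\xi_m$, we take $\xi=\xi_1$ and include the observed disagreements $\xi_m-\xi_1$ in $A$. Continuous controls are coordinates of $T$ with zero error.

Fix a constant $C_0$. The model $\mathcal Q$ consists of all laws $Q$ of $(T,A,\xi)$ with

$$\mathbb E_Q[Y\mid T]=\alpha_Q+\beta_Q^\top T, \tag{1}$$

$|\xi|\le C_0$, $\mathbb E_Q(|T|^4+|A|^4)\le C_0$, and $\operatorname{Var}_Q(T)\succeq I/C_0$. The dependence of $\xi$ on $(T,A)$ is unrestricted. We write $\varepsilon=Y-\alpha_Q-\beta_Q^\top T$. The target is $\psi_Q=\ell^\top\beta_Q$ for a fixed $\ell\ne0$.

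### 3.2 Calibration Set and Labeling Design

A *procedure* observes $W_1,\dots,W_N$, reveals $T_i$ for at most $n$ units, and reports $\hat\psi$. Each choice of a unit may be randomized and may depend on everything seen so far. Let $D_i$ indicate that unit $i$ is labeled. We consider the regime

$$n\to\infty,\qquad \delta\to0,\qquad N\delta^2/n\to\kappa\in(0,\infty). \tag{2}$$

Under (2), the labeling rate vanishes while sampling error and labeling error remain comparable. Labels cannot be dispensed with, because the naive bias can be of order $\delta\gg N^{-1/2}$. A large $\kappa$ means that labels are scarce. We measure performance by the truncated risk

$$R_K(Q)=\mathbb E_Q\min\{N(\hat\psi-\psi_Q)^2,\,K\}.$$

### 3.3 Debiased Instrumental Moment Estimator

Call a function *tame* if it is smooth and its gradient has compact support. A *specification* $\lambda=(H,\tilde b,\rho)$ consists of three tame functions: instruments $H:\mathbb R^d\to\mathbb R^d$, a recalibration $\tilde b(t,a)\in\mathbb R^d$, and a labeling score $\rho(t,a)$ with $\inf\rho>0$.

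Put $\check T_i=\tilde T_i-\delta\tilde b(W_i)$. Label units independently with probabilities $\pi_i=(n-n^{2/3})\rho(W_i)/\sum_j\rho(W_j)$. With $g(y,t)=(1,H(t)^\top)^\top(y-\alpha-\beta^\top t)$, solve

$$\sum_{i=1}^N\Big[g(Y_i,\check T_i)+\frac{D_i}{\pi_i}\big\{g(Y_i,T_i)-g(Y_i,\check T_i)\big\}\Big]=0 \tag{3}$$

for $(\alpha,\beta)$, and report $\hat\psi=\ell^\top\hat\beta$. If the draw exceeds the budget or the system is singular, report zero. This is the AI-PI estimator for the moment $g$ and the generated feature $\check T$.

## 4 Inferential Theory

### 4.1 Assumptions

We evaluate efficiency near a reference law $P$. Expectations without a subscript refer to $P$, and $\|\cdot\|$ is the $L^2(P)$ norm.

**Assumption 1 (Reference law).** *The law $P$ belongs to $\mathcal Q$, and its fourth-moment and variance bounds hold strictly.*

1. *The feature takes values in $\mathcal T$, which is $\mathbb R^d$ or an open interval. For some probability measure $\nu$, $P$ has a density $p(t,a,e)$ with respect to $dt\,\nu(da,de)$ that is positive and continuously differentiable in $t\in\mathcal T$. For every compact $\mathcal K\subset\mathcal T$, $\nabla_t\log p$ is bounded on $\{t\in\mathcal K\}$.*
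2. *The function $\sigma^2(t)=\mathbb E[\varepsilon^2\mid T=t]$ is bounded away from zero, and $\mathbb E[\varepsilon^4\mid T=t]$ is bounded.*

Assumption 1 allows the bias and variance of the generator to depend on both $T$ and $Y$. It allows logistic regression errors at any slope. At $\beta=0$, it allows any error that is independent of $T$ and has four moments. Validity does not require the assumption.

**Proposition 1 (Asymptotic normality).** *Let $Q_N\in\mathcal Q$ converge weakly to $Q$, and let $\Gamma_Q=\operatorname{Cov}_Q(H(T),T)$ be invertible. Put $h=\ell^\top\Gamma_Q^{-1}(H-\mathbb E_QH)$. Under $Q_N$, the estimator (3) satisfies $\sqrt N(\hat\psi-\psi_{Q_N})\xrightarrow{d}\mathcal N(0,v(\lambda,Q))$, where*

$$v(\lambda,Q)=\mathbb E_Q[\varepsilon^2h^2]+\kappa\,\mathbb E_Q[\rho]\;\mathbb E_Q\Big[\frac{\{(\xi-\tilde b)^\top(\varepsilon\nabla h-h\beta_Q)\}^2}{\rho}\Big]$$

*and $\rho,\tilde b$ are evaluated at $(T,A)$.*

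### 4.2 The Efficiency Bound

Let $\Sigma(t,a)=\operatorname{Var}(\xi\mid T=t,A=a)$. This is the error that remains after the best recalibration and the best combination of generators. With $\beta=\beta_P$, define

$$J(h)=\mathbb E\big|\Sigma^{1/2}(\varepsilon\nabla h-h\beta)\big|,$$

$$V_\kappa=\inf\big\{\mathbb E[\varepsilon^2h^2]+\kappa J(h)^2:\ h\text{ tame},\ \mathbb E[h(T)]=0,\ \mathbb E[h(T)T]=\ell\big\}. \tag{4}$$

**Theorem 1 (Lower bound).** *Suppose that (2) and Assumption 1 hold, and let $V'<V_\kappa$. For every sequence of procedures, there are $K<\infty$ and laws $Q_N\in\mathcal Q$, converging to $P$ in total variation, such that $\liminf_NR_K(Q_N)\ge V'$.*

In the least favorable laws, the slope changes while an outcome-dependent bias in the generator conceals part of the change. Only labels can detect this bias. Its size is limited by the largest amount of information that a single label could reveal, which is a supremum norm. Total variation is the dual of that norm.

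### 4.3 Attaining the Bound

Fix specifications $\lambda_1,\lambda_2,\dots$ that are dense for uniform convergence of $(H,\nabla H,\tilde b,\rho)$. Choose $\lambda_1$ so that $\Gamma_Q$ is invertible on all of $\mathcal Q$; a smooth truncation of $H(t)=t$ at a large radius suffices. Let $v_k(\lambda,Q)=v(\lambda,Q)+|\Gamma_Q^{-1}|/k$, with value $\infty$ if $\Gamma_Q$ is singular.

**Algorithm 1 (Joint choice of instrument and design).**

1. Label the first $\lceil\sqrt n\rceil$ units.
2. Among $\lambda_1,\dots,\lambda_k$, choose the minimizer of $v_k$ at the empirical law of this pilot, using its least squares coefficients for $(\alpha,\beta)$.
3. Apply (3) to the remaining units with the remaining budget.

**Theorem 2 (Attainment).** *Under (2), there is a sequence $k=k_N\to\infty$, not depending on $P$, with the following property. For every $P$ satisfying Assumption 1, every sequence $Q_N\in\mathcal Q$ converging weakly to $P$, and every $K$, Algorithm 1 satisfies $\limsup_NR_K(Q_N)\le V_\kappa$.*

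Theorems 1 and 2 together identify $V_\kappa$ as the exact local minimax risk.

## 5 Optimization

In this section Assumption 1 holds with $d=\ell=1$, $\beta_P=0$, and constant $\sigma^2$. The neighborhoods of Section 4 then contain slopes of order $N^{-1/2}$. Let $f$, $F$, and $\mu$ be the density, distribution function, and mean of $T$. Define

$$c(t)=\mathbb E\big[|\varepsilon|\,\Sigma^{1/2}\mid T=t\big],\qquad \Lambda(t)=\mathbb E[(T-\mu)1\{T>t\}],\qquad \tau=\Lambda/f .$$

We assume that $c>0$. The function $c$ measures the local unreliability of the generator, and $J(h)=\int cf\,|h'|$. For continuous nondecreasing $h$, we write $J(h)=\int cf\,dh$.

The function $\tau$ is the Stein kernel of $T$ (Stein, 1986). It has mean $\operatorname{Var}(T)$, and it is constant exactly when $T$ is Gaussian.

### 5.1 Optimal Instrument

For $\gamma>0$, let $\Phi_\gamma$ be the least concave majorant on $[0,1]$ of $(\Lambda-\gamma cf)_+\circ F^{-1}$, a function that vanishes at both endpoints. Put

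$$h_\gamma=-\Phi_\gamma'\circ F,\qquad \mathcal C_\gamma=\{t\in\mathcal T:\ \Phi_\gamma(F(t))=\Lambda(t)-\gamma c(t)f(t)\}.$$

**Theorem 3 (Optimal instrument).** *The bound satisfies*

$$\frac1{V_\kappa}=\min_{\gamma>0}\Big\{\frac{\|h_\gamma\|^2}{\sigma^2}+\frac{\gamma^2}{\kappa}\Big\}.$$

*The equation $\sigma^2\gamma=\kappa J(h_\gamma)$ has a solution $\gamma>0$, and this solution attains the minimum. For this $\gamma$:*

*(a) Normalized smooth approximations of $h_\gamma$ approach the infimum in (4).*

*(b) The instrument $h_\gamma$ is continuous and nondecreasing. It equals $t-\mu+\gamma(cf)'/f$ on $\mathcal C_\gamma$ and is locally constant elsewhere.*

*(c) $\mathcal C_\gamma\subset\{t:\ c(t)/\tau(t)<1/\gamma\}$.*

### 5.2 Optimal Labeling Selection

Given the instrument, the best labeling score is $|\varepsilon|\Sigma^{1/2}|h'|$, as in Duan and Pelger (2026). The labeled features are therefore distributed in proportion to $cf\,dh_\gamma$, a measure carried by $\mathcal C_\gamma$. By part (c), a unit qualifies for labeling only if the generator is reliable enough at its feature value. The next result shows that no other estimator can make full use of labels placed elsewhere.

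**Theorem 4 (Necessity).** *Let $\gamma$ be as in Theorem 3, let $B\subset\mathcal T\setminus\mathcal C_\gamma$ be compact, and let $\eta\in(0,1)$. Suppose that a sequence of procedures never spends more than $(1-\eta)n$ labels on units with $\tilde T\notin B$. Then the conclusion of Theorem 1 holds for some $V'>V_\kappa$.*

### 5.3 Comparison with Least Squares

The linear instrument gives

$$V^{\rm LS}_\kappa=\frac{\sigma^2}{\operatorname{Var}(T)}+\kappa\Big(\frac{\mathbb E\,c(T)}{\mathbb E\,\tau(T)}\Big)^2 .$$

For the least squares moment, no choice of weights and labeling policy brings the limiting AI-PI variance below this value (Appendix A.7).

**Proposition 2 (Sorts versus least squares).**

*(a) $V_\kappa\le V_\kappa^{\rm LS}$, with equality if and only if $c/\tau$ is constant.*

*(b) As $\kappa\to\infty$, with $\gamma$ as in Theorem 3,*

$$\frac{V_\kappa}{\kappa}\to\inf_t\Big(\frac{c(t)}{\tau(t)}\Big)^2\qquad\text{and}\qquad \sup_{\mathcal C_\gamma}\frac c\tau\to\inf_t\frac{c(t)}{\tau(t)} .$$

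*Smoothed two-group sorts come arbitrarily close to the first limit.*

Least squares thus pays a ratio of averages, while the best sort pays the smallest ratio. If $c/\tau$ has a well-separated minimizer, the optimal instrument tends to a single step there, and the labels concentrate at that point.

For a Gaussian feature, this point is where the generator is most reliable. When the irreducible error is largest in the tails, this reverses the allocation drawn in Figure 3 of Duan and Pelger (2026).

For constant $c$, least squares is efficient only if $T$ is Gaussian. If $T$ is logistic, then $\tau$ is unbounded and $V^{\rm LS}_\kappa/V_\kappa\to\infty$.

**Remark 1 (Ranked features).** Let $T$ be uniform on $(-1,1)$, let $c$ be constant, and put $x=\kappa c^2/\sigma^2$. The optimal instrument is $T$ winsorized at $\pm t_*$, where $t_*\in(0,1)$ solves $(1-t_*)^2=2xt_*$. Then

$$V_\kappa=\frac{\sigma^2}{t_*^2(1+x-2t_*/3)},\qquad V_\kappa^{\rm LS}=\sigma^2(3+9x).$$

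At $x=1$, these equal $7.65\sigma^2$ and $12\sigma^2$. The labels go to the central 27% of units, and least squares needs 1.94 times as many labels to match the precision.

## 6 Extensions

### 6.1 Vector Features

Let $\mathcal T=\mathbb R^d$, and let $f$ be the density of $T$. For an open set $S$ with compact smooth boundary and unit normal $\mathbf n$, define the surface integral

$$\operatorname{Per}(S)=\int_{\partial S}f(t)\,\mathbb E\big[|\varepsilon|\,|\Sigma^{1/2}\mathbf n(t)|\ \big|\ T=t\big].$$

It measures the cost of verifying membership in $S$.

**Theorem 5 (Isoperimetric bound).** *Under Assumption 1 with $\beta_P=0$,*

$$\lim_{\kappa\to\infty}\sqrt{V_\kappa/\kappa}=\max_{x:\,x^\top\ell=1}\ \inf_S\ \frac{\operatorname{Per}(S)}{|\operatorname{Cov}(1\{T\in S\},x^\top T)|},$$

*where the infimum is over sets with a nonzero denominator.*

### 6.2 Nonzero Slopes

Theorems 1 and 2 hold at every slope, whereas the closed form is exact only at zero. The next result bounds the difference.

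**Proposition 3 (Small slopes).** *Let $d=\ell=1$ and let $\sigma^2$ be constant. Let $V^0_\kappa$ be the value of (4) with $J(h)$ replaced by $\int cf|h'|$. Then*

$$\big|\sqrt{V_\kappa/V_\kappa^0}-1\big|\le|\beta|\sqrt{\kappa\,\mathbb E\Sigma}\,/\sigma .$$

The square of the right side is approximately $N/n$ times the ratio of the variance of $\beta\cdot(\text{irreducible generator error})$ to $\sigma^2$. It is small when the feature explains little of the outcome.

## 7 Practical Guidance

A pilot sample can be used to estimate $c/\tau$. The instrument should be flattened where this ratio is large, and the labeling probabilities should keep a small positive floor. By Proposition 1, any specification with a relevant instrument yields a correctly centered estimator, so mistakes in these choices cost only precision.

The gains come from restriction (1). It holds automatically under the null hypothesis that $T$ does not predict the mean of $Y$. If the regression is nonlinear, a monotone instrument estimates a positively weighted average of its slopes (Yitzhaki, 1996), with weights that differ from those of least squares. A researcher whose target is the best linear predictor should keep the least squares moment and the design of Duan and Pelger (2026).

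## 8 Conclusion

Choosing the moment together with the calibration set turns the design problem into a total variation problem. For weak effects, its solution flattens the instrument where the generator is relatively poor and verifies the generator where it is relatively good. With scarce labels, the result is a sort.

The theory concerns small generator errors and continuous regressors, and the tuning sequence in Theorem 2 is not explicit. We do not obtain a closed form for large slopes or for errors of fixed size.

## A Proofs

### A.1 Preliminaries

Gradients, divergences, and convolutions act on $t$. Disintegrate $\nu(da,de)=\nu_A(da)\nu_a(de)$. Put $p(t,a)=\int p(t,a,e)\nu_a(de)$ and $b(t,a)=\mathbb E[\xi\mid T=t,A=a]$.

By Assumption 1.1, the functions $\log p(t,a)$, $b$, and $\Sigma$ are $C^1$ in $t$, with derivatives bounded on compact subsets of $\mathcal T$ uniformly in $a$. On convex compact subsets,

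$$p(t',a)\le e^{C|t-t'|}p(t,a),\qquad \Sigma(t',a)\preceq e^{C|t-t'|}\Sigma(t,a). \tag{A.1}$$

The second bound holds because the conditional densities of $\xi$ obey a bound of the first type, and a variance is a minimal mean square. In particular, the range of $\Sigma(t,a)$ does not depend on $t$.

Let $\mathcal W$ be the space of measurable fields $w(t,a)\in\mathbb R^d$ that are $C^1$ in $t$, are bounded together with their $t$-derivatives, and vanish for $t$ outside a compact subset of $\mathcal T$. For $w\in\mathcal W$, define

$$\|w\|_*=\sup|\Sigma^{1/2}w|,\qquad \mathcal Dw=\frac{\operatorname{div}(p(t,a)\Sigma w)}{p(t,a)},\qquad m_w=\mathbb E[\varepsilon\,\mathcal Dw\mid T],\qquad \zeta=w^\top(\xi-b).$$

The last three are bounded. Moreover, $\mathbb E[\mathcal Dw]=0$ and $\mathbb E[\zeta\mid T,A]=0$.

**Lemma A.1 (Small errors).** *As $\delta\to0$:*

*(i) $\mathbb E[X\mid W]\to X$ in $L^2$ for every square-integrable function $X$ of $(T,A)$;*

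*(ii) $\mathbb E[\zeta^2\mid W]=(w^\top\Sigma w)(W)+O(\delta)$ uniformly;*

*(iii) $\delta^{-1}\mathbb E[\zeta\mid W]\to-\mathcal Dw(T,A)$ in $L^2$.*

*Proof.* Claim (i) holds for bounded Lipschitz $X$, since $X(\tilde T,A)$ is a function of $W$. Such functions are dense, and conditional expectation is a contraction.

Given $W=(x,a)$, the law of $\xi$ is proportional to $p(x-\delta e,a,e)\nu_a(de)$. For small $\delta$, the conditional moments of $\zeta$ vanish unless $x$ lies in a fixed compact subset of $\mathcal T$. There, $p(x-\delta e,a,e)=p(x,a,e)(1+O(\delta))$ uniformly. Since $\zeta$ is bounded and Lipschitz in $t$, (ii) follows.

Because $\int(\zeta p)(x,a,e)\nu_a(de)=0$, we have

$$\frac1\delta\int(\zeta p)(x-\delta e,a,e)\,\nu_a(de)=-\int\!\!\int_0^1e^\top\nabla(\zeta p)(x-u\delta e,a,e)\,du\,\nu_a(de).$$

This is bounded in absolute value by $Cp(x,a)$. At $(x,a)=(T+\delta\xi,A)$, it converges to $-\operatorname{div}\int e\,\zeta p\,d\nu_a=-\operatorname{div}(p\Sigma w)$, evaluated at $(T,A)$. Dividing by the normalizing constant and applying bounded convergence gives (iii). □

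### A.2 Proof of Proposition 1

*Proof.* Evaluate $g$ at the true coefficients of $Q_N$. Put $g_i=g(Y_i,T_i)$ and $\Delta_i=g_i-g(Y_i,\check T_i)$. The left side of (3) equals $\sum_ig_i+\sum_i(D_i/\pi_i-1)\Delta_i$. By tameness,

$$\Delta_i=-\delta\,\partial_tg(Y_i,T_i)\{\xi_i-\tilde b(T_i,A_i)\}+O(\delta^2(1+|Y_i|)).$$

The fourth-moment bound implies that sample averages of continuous functions of at most quadratic growth converge in probability to their $Q$-means. It also gives Lyapunov's condition for $N^{-1/2}\sum g_i$, which is centered by (1).

Given the sample, $N^{-1/2}\sum(D_i/\pi_i-1)\Delta_i$ is a sum of independent centered terms. Its covariance satisfies

$$\frac1N\sum_i\Big(\frac1{\pi_i}-1\Big)\Delta_i\Delta_i^\top\xrightarrow{p}\kappa\,\mathbb E_Q[\rho]\;\mathbb E_Q\big[\partial_tg\,(\xi-\tilde b)(\xi-\tilde b)^\top\partial_tg^\top/\rho\big].$$

The sum of its conditional fourth moments is $O_p(N^2\delta^4/n^3)=O_p(1/n)$. The two sums are therefore jointly asymptotically normal and independent.

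The same decomposition shows that the coefficient matrix of (3), divided by $-N$, converges in probability to $M=\mathbb E_Q[(1,H^\top)^\top(1,T^\top)]$. We have $(0,\ell^\top)M^{-1}g=h\varepsilon$, which gives the stated variance. By Chebyshev's inequality, the budget is exceeded with probability at most $n^{-1/3}$. □

### A.3 Proof of Theorem 1

Call an affine function $\phi(t)$ *admissible* if $\ell^\top\nabla\phi=1$.

**Lemma A.2 (Information bound).** *Let $\phi$ be admissible and let $w\in\mathcal W$. Suppose that the procedures always satisfy $n^{-1}\sum_iD_i(w^\top\Sigma w)(W_i)\le\bar w^2$. Put $I=\|(\phi-m_w)/\sigma\|^2+\bar w^2/\kappa$. Then the conclusion of Theorem 1 holds whenever $V'I<1$.*

*Proof. Step 1 (submodel).* Put $r=(\phi-m_w)/\sigma^2$, which grows at most linearly, and $r_N=r\,1\{|T|\le N^{1/3}\}$.

Construct $\varepsilon_N$ from $\varepsilon1\{|\varepsilon|\le N^{1/12}\}$ by centering it given $T$ and rescaling it so that $\mathbb E[\varepsilon\varepsilon_N\mid T]=\sigma^2$. By Assumption 1.2, the scale factor tends to one uniformly, and $\varepsilon_Nr_N\to\varepsilon r$ in $L^2$.

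Fix $\Theta>0$. For $|\theta|\le\Theta/\sqrt N$, set

$$U_0=\mathbb E[\mathcal Dw\mid T],\qquad U_1=\varepsilon_Nr_N+\mathcal Dw-U_0+\zeta/\delta,\qquad L_\theta=(1+\theta U_0)(1+\theta U_1).$$

We have $\mathbb EU_0=0$, $\mathbb E[U_1\mid T]=0$, and $\sup|\theta U_1|=O(N^{-1/12}+n^{-1/2})$. Hence $dP_\theta=L_\theta\,dP$ is a probability measure for large $N$, and $L_\theta\to1$ uniformly. For large $N$,

$$\mathbb E_\theta[\varepsilon\mid T]=\theta(\sigma^2r_N+m_w)=\theta\,\phi(T)\,1\{|T|\le N^{1/3}\},$$

where $\varepsilon$ still denotes $Y-\alpha_P-\beta_P^\top T$.

Obtain $Q_\theta$ from $P_\theta$ by adding $\theta\phi(T)$ to $Y$ when $|T|>N^{1/3}$. For large $N$, we have $Q_\theta\in\mathcal Q$ and $\psi_{Q_\theta}=\psi_P+\theta$. Also, $Q_\theta\to P$ in total variation, uniformly in $\theta$. The laws of the entire sample under $Q_\theta$ and $P_\theta$ differ in total variation by at most $2NP(|T|>N^{1/3})\to0$. We may therefore compute truncated risks under $P_\theta$.

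*Step 2 (information).* Put $\bar\zeta=\zeta-\mathbb E[\zeta\mid W]$. Then $\partial_\theta L_\theta=q+\bar\zeta/\delta$, where

$$q=\varepsilon_Nr_N+\mathcal Dw+\delta^{-1}\mathbb E[\zeta\mid W]+2\theta U_0U_1 .$$

By Lemma A.1(iii), $q\to\varepsilon r$ in $L^2$, uniformly in $\theta$. Let $X=\partial_\theta L_\theta/L_\theta$ be the complete-data score.

The selection rule does not involve $\theta$, and given the past, a newly revealed $T_i$ has law $P_\theta(\cdot\mid W_i)$. The score of the observed data is thus a sum of martingale differences. Its variance is

$$I_N(\theta)=N\,\mathbb E_\theta\big[\mathbb E_\theta[X\mid W]^2\big]+\mathbb E_\theta\sum_iD_i\operatorname{Var}_\theta(X\mid W=W_i).$$

Since $\mathbb E_\theta[X\mid W]=\mathbb E[q\mid W]/\mathbb E[L_\theta\mid W]$, the first term is at most $N(\|\sigma r\|^2+o(1))$.

For the second term, split $X=q/L_\theta+\bar\zeta/(\delta L_\theta)$. By Lemma A.1(i),

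$$\mathbb E_\theta\operatorname{Var}_\theta(q/L_\theta\mid W)\le\mathbb E_\theta\big(q/L_\theta-\mathbb E[\varepsilon r\mid W]\big)^2\to0 .$$

This part therefore contributes $o(N)$, even if all units are labeled. By Lemma A.1(ii), the other part contributes at most $n\delta^{-2}(\bar w^2+o(1))$. Minkowski's inequality and (2) now give $\sup_\theta I_N(\theta)\le N(I+o(1))$.

*Step 3 (risk).* The observed likelihood ratio is bounded, positive, and smooth in $\theta$. The van Trees inequality (Gill and Levit, 1995) therefore applies. For a smooth prior density that vanishes at the endpoints, it bounds the Bayes mean squared error below by the reciprocal of the average Fisher information plus the prior information.

A rescaled squared-cosine prior on $|\theta|\le\Theta/\sqrt N$ has information $CN/\Theta^2$. Project $\hat\psi-\psi_P$ onto this interval. The projected estimator has scaled loss at most $\min\{N(\hat\psi-\psi_P-\theta)^2,4\Theta^2\}$. Taking $K=4\Theta^2$, we obtain

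$$\liminf_N\sup_\theta R_K(Q_\theta)\ge(I+C/\Theta^2)^{-1}.$$

Choosing $\Theta$ large completes the proof. □

For $h\in L^2(f)$, define $\bar J(h)=\sup\{\mathbb E[hm_w]:w\in\mathcal W,\ \|w\|_*\le1\}$.

**Lemma A.3 (Smooth approximation).** *If $\bar J(h)<\infty$, there are tame functions $h_j\to h$ in $L^2(f)$ with $\limsup_jJ(h_j)\le\bar J(h)$.*

*Proof.* Let $\mathcal K\subset\mathcal T$ be a closed ball or a compact interval. Let $\omega_\eta=\eta^{-d}\omega(\cdot/\eta)$ be an even mollifier, and put $G(t,a)=h(t)\varepsilon(t,a)$.

Let $\mathbf v(t,a)$ be measurable with $|\mathbf v|\le1$. Suppose that it vanishes unless $t\in\mathcal K$ and $|\Sigma^+(t_0,a)|\le j$, where $t_0$ is fixed and $+$ denotes the pseudo-inverse. Define

$$w=(p\Sigma)^+\big[(p\Sigma^{1/2}\mathbf v)*\omega_\eta\big].$$

By (A.1), for small $\eta$ we have $w\in\mathcal W$ and $\|w\|_*\le e^{C\eta}$, with $C$ independent of $j$ and $\mathbf v$. Since the range of $\Sigma$ is constant in $t$, we also have $p\Sigma w=(p\Sigma^{1/2}\mathbf v)*\omega_\eta$. Hence

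$$\mathbb E[hm_w]=\iint G\operatorname{div}(p\Sigma w)\,dt\,d\nu_A=-\mathbb E\big[\mathbf v^\top\Sigma^{1/2}\nabla(G*\omega_\eta)\big].$$

Maximizing over $\mathbf v$ and letting $j\to\infty$ gives

$$\mathbb E\big[1_{\mathcal K}\,|\Sigma^{1/2}\nabla(G*\omega_\eta)|\big]\le e^{C\eta}\bar J(h).$$

Put $h^\eta=h*\omega_\eta$. Then $\nabla(G*\omega_\eta)-\nabla(\varepsilon h^\eta)=h*\eta^{-d}\tilde\omega(\cdot/\eta)$, where $\tilde\omega(x)=\nabla(\beta^\top x\,\omega(x))$. Since $\int\tilde\omega=0$, this difference tends to zero in $L^1(\mathcal K)$. Thus

$$\limsup_{\eta\to0}\mathbb E\big[1_{\mathcal K}\,|\Sigma^{1/2}(\varepsilon\nabla h^\eta-h^\eta\beta)|\big]\le\bar J(h). \tag{A.2}$$

If $\mathcal T=\mathbb R^d$, multiply $h^\eta$ by a smooth cutoff with values in $[0,1]$. Choose the cutoff to equal one on the ball of radius $R$, to vanish outside the ball $\mathcal K$ of radius $2R$, and to have gradient $O(1/R)$. This adds at most $C\|h\|/R$ to (A.2). Now let $R\to\infty$.

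If $\mathcal T$ is an interval, choose Lebesgue points $t_1,t_2$ of $h$ that approach its endpoints with

$$h(t_1)^2F(t_1)+h(t_2)^2(1-F(t_2))\to0 .$$

They exist because $h^2f$ is integrable, while $f/F$ and $f/(1-F)$ are not integrable at the respective endpoints. Take $\mathcal K=[t_1,t_2]$, and extend $h^\eta$ by constants outside $\mathcal K$. Let $\eta\to0$ and then let $\mathcal K$ grow. The $L^2(f)$ norm of the extension on $\mathcal K^c$ vanishes, and so does its contribution to $J$. A further mollification makes the function tame, with arbitrarily small changes in $J$ and in $L^2(f)$. □

*Proof of Theorem 1.* Define a seminorm on $L^2(f)$ by

$$\mathcal N(\phi)=\inf_{w\in\mathcal W}\big(\|(\phi-m_w)/\sigma\|^2+\|w\|_*^2/\kappa\big)^{1/2}.$$

Let $I^*$ be the infimum of $\mathcal N(\phi)^2$ over admissible $\phi$. Lemma A.2 always applies with $\bar w=\|w\|_*$, so it suffices to show that $I^*\le1/V_\kappa$. We may assume that $I^*>0$.

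On affine functions, the functional $\phi\mapsto\ell^\top\nabla\phi$ is bounded by $\mathcal N/\sqrt{I^*}$. By the Hahn–Banach theorem, it extends to $L^2(f)$ with the same bound. Since $\mathcal N\le C\|\cdot\|$, the extension is represented by some $h\in L^2(f)$. This function satisfies $\mathbb Eh=0$ and $\mathbb E[hT]=\ell$. For all $w\in\mathcal W$,

$$\mathbb E[h(\sigma^2h+m_w)]\le\big(\|\sigma h\|^2+\|w\|_*^2/\kappa\big)^{1/2}/\sqrt{I^*}.$$

In particular, $\bar J(h)<\infty$. Maximizing over $\|w\|_*\le\kappa\bar J(h)$ gives

$$\|\sigma h\|^2+\kappa\bar J(h)^2\le1/I^* .$$

Now apply Lemma A.3. The map $h\mapsto(\mathbb Eh,\mathbb E[hT])$ sends the tame functions onto $\mathbb R^{1+d}$, because no nonzero affine function is orthogonal to all of them. We can therefore restore the constraints of (4) by adding vanishing multiples of $d+1$ fixed tame functions. Hence $V_\kappa\le1/I^*$. □

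### A.4 Proof of Theorem 2

*Proof. Step 1 (oracle specifications).* Let $h$ be feasible in (4). Choose a tame $H$ with first component $h$ and with $\Gamma_P$ invertible. The first row of $\Gamma_P$ is $\ell^\top$, so the instrument in Proposition 1 is $h$.

Put $Z=|\Sigma^{1/2}(\varepsilon\nabla h-h\beta)|$. With $\tilde b=b$ and $\rho=\min(Z,j)+1/j$, the second term of $v$ is

$$\kappa\,\mathbb E\rho\;\mathbb E[Z^2/\rho]\le\kappa(\mathbb EZ+1/j)(\mathbb EZ+\mathbb EZ^2/j)\to\kappa J(h)^2 .$$

These functions $\tilde b$ and $\rho$ are almost sure limits of tame functions with the same bounds. By dominated convergence and density, $\inf_jv(\lambda_j,P)\le V_\kappa$, where the infimum is over specifications with invertible $\Gamma_P$.

*Step 2 (selection).* The fourth-moment bound makes $\mathcal Q$ tight and preserves (1) under weak limits. Hence $\mathcal Q$ is weakly compact.

Each $v_k(\lambda_j,Q)$ is a continuous $[0,\infty]$-valued function of finitely many moments, whose integrands are continuous and grow at most quadratically. It follows that $u_k(Q)=\min_{j\le k}v_k(\lambda_j,Q)$ is finite and continuous on $\mathcal Q$.

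Fix $k$, and let $Q_N\to Q$ weakly. With probability tending to one, the pilot selects a minimizer of $v_k(\cdot,Q)$. The pilot is independent of the remaining units, so Proposition 1 gives $\limsup_NR_k(Q_N)\le u_k(Q)$. By compactness,

$$\limsup_N\ \sup_{Q\in\mathcal Q}\{R_k(Q)-u_k(Q)\}\le0 .$$

Choose $k_N\to\infty$ so slowly that, for large $N$, the inner supremum is at most $1/k_N$ at $k=k_N$. If $Q_N\to P$ weakly, then $\limsup_NR_K(Q_N)\le v(\lambda_j,P)$ for every $K$ and every $j$ with invertible $\Gamma_P$. Step 1 completes the proof. □

### A.5 Proof of Theorem 3

*Proof. Step 1 (structure).* By (A.1), the function $cf=\int|\varepsilon|\Sigma^{1/2}p\,d\nu_A$ is $C^1$. The function $\Lambda\circ F^{-1}$ has derivative $\mu-F^{-1}$ and vanishes at $0$ and $1$. It is concave, so $0\le\Phi_\gamma\le\Lambda\circ F^{-1}$.

If $\Phi_\gamma\not\equiv0$, it is positive on $(0,1)$, which gives (c). On $F(\mathcal C_\gamma)$, it touches a differentiable function from above, so it has the same derivative there. Elsewhere it is locally affine. A differentiable concave function is $C^1$, which gives (b).

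Put $z=\Lambda-\Phi_\gamma\circ F$. Then $z$ vanishes at the endpoints of $\mathcal T$, and

$$0\le z\le\gamma cf,\qquad \mathcal C_\gamma=\{z=\gamma cf\},\qquad z'=-(t-\mu-h_\gamma)f .$$

Concavity gives $|h_\gamma|\le\bar h:=\Lambda/\min(F,1-F)$. Hardy's inequality, applied to $F^{-1}-\mu$, shows that $\bar h\in L^2(f)$. Also, $\mathbb Eh_\gamma=0$.

The function $(\Lambda-\gamma cf)_+\circ F^{-1}$ depends continuously on $\gamma\in[0,\infty]$ in the uniform norm, and hence so does $\Phi_\gamma$. By concavity and domination, $h_\gamma$ is continuous in $\gamma$, both pointwise and in $L^2(f)$. Its limits are $h_0=t-\mu$ and $h_\infty=0$.

*Step 2 (lower bound).* Integration by parts gives

$$\mathbb E[h(T-\mu)]=\mathbb E[hh_\gamma]+\int z\,dh \tag{A.3}$$

for tame $h$. The identity also holds for continuous nondecreasing $h\in L^2(f)$: make $h$ constant outside growing compact intervals and use monotone convergence.

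Put $I(\gamma)=\|h_\gamma\|^2/\sigma^2+\gamma^2/\kappa$. If $\mathbb E[h(T-\mu)]=1$, then

$$1\le\|h\|\,\|h_\gamma\|+\gamma J(h)\le\big(\sigma^2\|h\|^2+\kappa J(h)^2\big)^{1/2}I(\gamma)^{1/2}. \tag{A.4}$$

Thus $1/V_\kappa\le I(\gamma)$ for every $\gamma$.

*Step 3 (attainment).* The measure $dh_\gamma$ is carried by $\mathcal C_\gamma$, so (A.3) gives

$$\gamma J(h_\gamma)=\mathbb E[h_\gamma(T-\mu-h_\gamma)].$$

It follows that $J(h_\gamma)$ is continuous on $(0,\infty)$ and tends to zero as $\gamma\to\infty$. It stays away from zero as $\gamma\to0$, since $h_\gamma\to t-\mu$ and $cf$ is bounded below on compact sets. Hence $\sigma^2\gamma=\kappa J(h_\gamma)$ has a positive solution, and $\Phi_\gamma\not\equiv0$ there.

At this solution,

$$\mathbb E[h_\gamma T]=\sigma^2I(\gamma),\qquad \sigma^2\|h_\gamma\|^2+\kappa J(h_\gamma)^2=\sigma^4I(\gamma).$$

The normalized instrument therefore has criterion value $1/I(\gamma)$. Make it constant outside growing compact intervals, mollify it, and renormalize. This gives feasible tame instruments whose criterion values converge to $1/I(\gamma)$. □

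### A.6 Proof of Theorem 4

*Proof.* Write $s=\Sigma^{1/2}$ and fix $t_0\in\mathcal T$. Put $\mathcal A_j=\{a:s(t_0,a)\ge1/j\}$ and $c_j(t)=\mathbb E[|\varepsilon|s1_{\mathcal A_j}\mid T=t]$. The functions $c_j$ are $C^1$ and increase to $c$. By Dini's theorem, the convergence is uniform on compact sets.

Let $\chi\in[0,1]$ be a smooth function of $F(t)$ with compact support in $\mathcal T$. For large $j$, define

$$w=-\frac{\chi z}{c_jf}\cdot\frac{\operatorname{sign}(\varepsilon)}{s}\,1_{\mathcal A_j}.$$

Since $\beta_P=0$, the error $\varepsilon$ does not depend on $t$. Hence $w\in\mathcal W$ and $m_w=-(\chi z)'/f$. With $\phi=t-\mu$,

$$\phi-m_w=h_\gamma+(\chi-1)z'/f+z\chi'/f .$$

We can choose $\chi=1$ on growing compact sets with $|\chi'|/f\le C/\min(F,1-F)$. The last term is then dominated by $C\bar h$. Thus $\phi-m_w\to h_\gamma$ in $L^2(f)$.

Put $\gamma_B=\max_Bz/(cf)$, so that $\gamma_B<\gamma$. Since $s|w|\le\chi z/(c_jf)$, the restriction on the procedures allows us to take

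$$\bar w^2\to(1-\eta)\gamma^2+\eta\gamma_B^2\qquad\text{as }j\to\infty .$$

Lemma A.2 therefore applies with $I$ arbitrarily close to $1/V_\kappa-\eta(\gamma^2-\gamma_B^2)/\kappa$, which is less than $1/V_\kappa$. □

### A.7 Proof of Proposition 2

*The least squares benchmark.* Put $g=(T-\mu)\varepsilon/\operatorname{Var}(T)$. On the $\sqrt N$ scale, the AI-PI variance expression is $\mathbb Eg^2+\mathbb E[(1/\pi-1)(g-\hat g)^2]$, where $\hat g$ and $\pi$ are functions of $W$ and $\mathbb E\pi=n/N$. By the Cauchy–Schwarz inequality, it is at least

$$\mathbb Eg^2+\frac Nn\big(\mathbb E\operatorname{sd}(g\mid W)\big)^2-\mathbb E\operatorname{Var}(g\mid W).$$

Here $\operatorname{sd}(g\mid W)=\delta|\varepsilon|\operatorname{sd}(\xi\mid W)/\operatorname{Var}(T)$. The conditional law in Lemma A.1 shows that $\operatorname{sd}(\xi\mid W)\to\Sigma^{1/2}(T,A)$ boundedly. The display therefore converges to $V^{\rm LS}_\kappa$.

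*Proof.* (a) The instrument $(t-\mu)/\operatorname{Var}(T)$ has criterion value $V^{\rm LS}_\kappa$. It can be approximated by tame instruments as in Appendix A.5, so $V_\kappa\le V_\kappa^{\rm LS}$.

If equality holds, then (A.4) is tight for this instrument at the optimal $\gamma$. This forces $h_\gamma=x(t-\mu)$ for some constant $x$, and $z=\gamma cf$ everywhere. The formula for $z'$ gives $z=(1-x)\Lambda$, so $c/\tau$ is constant.

Conversely, every feasible $h$ satisfies $\int\Lambda h'=1$. Hence

$$J(h)\ge\inf(c/\tau),\qquad \|h\|^2\ge1/\operatorname{Var}(T). \tag{A.5}$$

If $c/\tau$ is constant, these bounds give $V_\kappa\ge V_\kappa^{\rm LS}$.

(b) Smoothing the instrument $\{1(T>t)-1+F(t)\}/\Lambda(t)$ gives

$$V_\kappa\le\frac{\sigma^2F(t)(1-F(t))}{\Lambda(t)^2}+\kappa\Big(\frac{c(t)}{\tau(t)}\Big)^2 .$$

Together with (A.5), this proves the first limit and the statement about sorts.

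Since $1/V_\kappa\le I(\gamma)$ for every $\gamma$ and $h_\infty=0$, we have $1/V_\kappa\to0$. The optimal $\gamma=\gamma_\kappa$ therefore satisfies $\|h_{\gamma_\kappa}\|\to0$. For each $t$,

$$\Lambda(t)-\gamma_\kappa c(t)f(t)\le\Phi_{\gamma_\kappa}(F(t))\le\|h_{\gamma_\kappa}\|.$$

Hence $\liminf\gamma_\kappa\ge\sup(\tau/c)$, and Theorem 3(c) gives the second limit. □

### A.8 Proof of Theorem 5

*Proof.* At $\beta_P=0$, adding a constant to $h$ does not change $J(h)$. The function

$$\mathcal J(y)=\inf\{J(h):h\text{ tame},\ \operatorname{Cov}(h,T)=y\}$$

is a finite seminorm on $\mathbb R^d$. By (4), $\sqrt{V_\kappa/\kappa}\to\mathcal J(\ell)$.

Put $\iota(x)=\inf_hJ(h)/|\operatorname{Cov}(h,x^\top T)|$. If $x^\top\ell=1$, then $\iota(x)\le\mathcal J(\ell)$. By the Hahn–Banach theorem, some such $x$ satisfies $\mathcal J(y)\ge\mathcal J(\ell)|x^\top y|$ for all $y$. For this $x$, we have $\iota(x)=\mathcal J(\ell)$. It remains to show that $\iota(x)$ equals the infimum over sets.

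Let $h$ be tame. By Sard's theorem, the set $S_u=\{h>u\}$ has compact smooth boundary for almost every $u$. The coarea formula and Fubini's theorem give

$$J(h)=\int\operatorname{Per}(S_u)\,du,\qquad \operatorname{Cov}(h,x^\top T)=\int\operatorname{Cov}(1_{S_u},x^\top T)\,du .$$

Thus $\iota(x)$ is at least the infimum over sets.

Conversely, given $S$, compose its signed distance function with a smooth monotone step of width $\eta$. For small $\eta$, the result is tame. As $\eta\to0$, it converges boundedly to $1_S$ almost everywhere. Its value of $J$ converges to $\operatorname{Per}(S)$, because the weight in $\operatorname{Per}$ is continuous in $(t,\mathbf n)$. □

### A.9 Proof of Proposition 3

*Proof.* For tame $h$,

$$\Big|J(h)-\int cf|h'|\Big|\le|\beta|\,\mathbb E\big[\Sigma^{1/2}|h|\big]\le|\beta|\sqrt{\mathbb E\Sigma}\,\|h\| .$$

The square roots of the two criteria therefore differ by at most $|\beta|\sqrt{\kappa\mathbb E\Sigma}\,\|h\|$. Each square root is at least $\sigma\|h\|$. Taking infima over the common feasible set proves the claim. □
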